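\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs,microtype,xcolor}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\wstar}{\mathbf{w}^{\ast}}
\newcommand{\yh}{\hat{y}}

\title{A Lazy Perceptron for Learning Margin Halfspaces\\ with Massart Noise}
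\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Diakonikolas and Zarifis that $\gamma$-margin halfspaces with $\eta$-Massart noise can be properly learned to error $\eta+\eps$ from $n=\widetilde O(1/(\gamma^2\eps^2))$ samples in time $\widetilde O(dn/\eps)$. The original proof uses a martingale tail bound and fast rates for empirical risk minimization. A shorter, independent proof of the sample bound gives a slower running time. We prove the full theorem in about a page, from one identity, one quadratic potential, and the inequalities of Markov and Hoeffding. The idea is to keep the hypothesis fixed until the accumulated updates reach unit length. The learner then finds an accurate hypothesis within $O(1/\gamma^2)$ changes, whatever the value of $\eps$, so selecting among its hypotheses is easy. The running time also improves, to $\widetilde O(dn)$.
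\end{abstract}

\section{Introduction}

This paper concerns the sample and time complexity of learning a halfspace with a margin when the labels are subject to Massart noise~\cite{MN06}. A halfspace is a classifier $\x\mapsto\sign(\w\cdot\x)$ with $\w\in\R^d$, where we take $\sign(0)=1$. Without noise, the Perceptron~\cite{Ros58} learns a halfspace of margin $\gamma$ with at most $1/\gamma^2$ updates, and the proof takes a few lines~\cite{Nov62}. We look for a similar argument in the following model.

\begin{definition}[Massart Noise]
Let $0\le\eta<1/2$. A distribution $D$ on $\mathbb S^{d-1}\times\{\pm1\}$ has \emph{$\eta$-Massart noise} with respect to a classifier $f$ if $\pr[y\neq f(\x)\mid \x]\le\eta$ almost surely, for $(\x,y)\sim D$.
\end{definition}

\begin{definition}[$\gamma$-Margin Halfspaces]
Let $\gamma\in(0,1)$ and let $\wstar$ be a unit vector. We call $f(\x)=\sign(\wstar\cdot\x)$ a \emph{$\gamma$-margin halfspace} for $D$ if $|\wstar\cdot\x|\ge\gamma$ almost surely.
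\end{definition}

Hardness results~\cite{DK22,NT22,DKMR22} make error $\eta+\eps$ the standard goal for efficient learners under Massart noise. This goal was first achieved in~\cite{DGT19}, and then by a proper learner with $\widetilde O(1/(\gamma^4\eps^3))$ samples in~\cite{CKMY20}. Diakonikolas and Zarifis~\cite{DZ24} and, independently, Chandrasekaran, Kontonis, Stavropoulos and Tian~\cite{CKST24} lowered the sample size to $n=\widetilde O(1/(\gamma^2\eps^2))$. There is evidence that efficient algorithms need the factor $1/\eps^2$~\cite{DDKWZ23}.

Both of these learners produce a new hypothesis after every example, and must then find an accurate one among about $n$ candidates. Doing so with Hoeffding's inequality, as in~\cite{CKST24}, takes time $\widetilde O(dn/\eps^2)$. The main theorem of~\cite{DZ24} has the stronger bound $\widetilde O(dn/\eps)$. For this its proof appeals to the fast rates of~\cite{MN06}, a step that needs further justification (see Appendix~\ref{app:compare}). This raises the following question:
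\begin{center}
\emph{Does the full theorem, including its running time,\\ follow from an elementary Perceptron argument?}
\end{center}
We show that it does.

\subsection{Our Result and Techniques}

We give a short proof of the following statement.

\begin{theorem}[Main Result, Informal]\label{thm:informal}
Suppose that $D$ has $\eta$-Massart noise with respect to a $\gamma$-margin halfspace. From $n=O(1/(\gamma^2\eps^2))$ samples, and in time $O(dn\log(2/\gamma))$, one can compute a halfspace whose error is at most $\eta+\eps$ with probability at least $9/10$.
\end{theorem}

This implies Theorem~1.3 of~\cite{DZ24}. The detailed version, Theorem~\ref{thm:main}, meets every guarantee of their Theorem~2.1, logarithmic factors included, and saves a factor $1/(\eps(1-2\eta))$ in time. It is proved for a modified algorithm which, like theirs, is given $\eta$ and $\gamma$.

\paragraph{Closest Prior Work}
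The simplest earlier proof of the sample bound that we know is the analysis of the Perspectron in~\cite{CKST24}. From it we take the update direction (rescaled) and the outline of bounding a potential in expectation, repeating, and testing. Lemma~\ref{lem:struct} is a form of their Lemma~2 and of Lemma~2.2 in~\cite{DZ24}; we derive it from an identity, without their case analyses. Our contribution is the lazy update rule and the potential that counts its changes of hypothesis. Appendix~\ref{app:compare} compares the proofs.

\paragraph{Brief Overview of Techniques}
We avoid the selection problem by producing few candidates. The learner holds a hypothesis $\w$ and a working vector $\z$. Each update is computed from $\w$ and added to $\z$. Only when $\|\z-\w\|_2$ reaches $1$ do we \emph{refresh} the hypothesis, by setting $\w\gets\z$. With $\bu=3\wstar/\gamma$, we track
\[
\|\z-\bu\|_2^2+\|\z-\w\|_2^2+(\text{number of refreshes}).
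\]
This starts at $9/\gamma^2$. A refresh cannot increase it, because the second term pays for the third. An update changes the first two terms like an ordinary Perceptron step toward the shifted target $\bu-2(\z-\w)$. Since $\bu$ has margin $3$ and the shift has length less than $2$, the shifted target still has margin $1$. This is enough for each example to lower the potential by $\Omega(\eps^2)$ in expectation while $\w$ is inaccurate. One calculation therefore bounds both the number of examples, by $O(1/(\gamma^2\eps^2))$, and the number of candidates, by $O(1/\gamma^2)$.

\subsection{Notation}

Vectors are in boldface, $\|\cdot\|_2$ is the Euclidean norm, and $\mathbb S^{d-1}$ is the unit sphere. We write $\err_D(\w)=\pr_{(\x,y)\sim D}[\sign(\w\cdot\x)\ne y]$ and $\beta=1-2\eta\in(0,1]$. The Massart condition then reads
\begin{equation}\label{eq:massart}
f(\x)\,\E[y\mid\x]\ge\beta\qquad\text{almost surely.}
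\end{equation}
Running time counts arithmetic operations. Apart from Markov's inequality, we use one outside result.

\begin{fact}[\cite{Hoe63}]\label{fct:hoeffding}
The average of $M$ i.i.d.\ random variables in $[0,1]$ differs from its mean by more than $s>0$ with probability at most $2e^{-2Ms^2}$.
\end{fact}

\section{The Algorithm and its Analysis: Proof of Theorem~\ref{thm:informal}}\label{sec:main}

For a hypothesis $\w$ and an example $(\x,y)$, the update direction is
\[
\g(\w,\x,y)=\frac{y-\beta\yh}{2\,(1+|\w\cdot\x|)}\;\x,
\qquad\text{where }\yh=\sign(\w\cdot\x).
\]
When $\eta=0$, this is the Perceptron update divided by $1+|\w\cdot\x|$. We always have $\|\g\|_2\le1$.

\begin{center}
\fbox{\parbox{5.9in}{
\textbf{Input:} Sample access to $D$ and parameters $\eta,\gamma,\eps,\delta$.\\
\textbf{Output:} A vector $\widehat\w\in\R^d$.
\begin{enumerate}
\item Set $\lambda=\eps/4$, \ $R=\lceil 18/\gamma^2\rceil$, \ $T=\lceil 8R/\eps^2\rceil$, \ $L=\lceil\log_2(2/\delta)\rceil$.
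\item Starting with an empty list $H$, perform $L$ independent runs of the following.
\begin{enumerate}
\item Set $\z\gets\mathbf 0$ and $\w\gets\mathbf 0$.
\item Repeat $T$ times:\\
\hspace*{1.5em}draw $(\x,y)\sim D$ and set $\z\gets\z+\lambda\,\g(\w,\x,y)$;\\
\hspace*{1.5em}if $\|\z-\w\|_2\ge1$, set $\w\gets\z$. \hfill$\triangleright$ Refresh
\item Add to $H$ the first $R$ values assigned to $\w$, counting the initial one (or all of them, if there are fewer).
\end{enumerate}
\item Draw $M=\lceil 8\ln(4LR/\delta)/\eps^2\rceil$ new examples, and return a vector $\widehat\w\in H$ that misclassifies the fewest of them.
\end{enumerate}}}

\nopagebreak\medskip
\textbf{Algorithm 1:} The Lazy Perceptron
\end{center}

Theorem~\ref{thm:informal} is the case $\delta=1/10$ of the next result.

\begin{theorem}[Main Result]\label{thm:main}
Suppose that $D$ has $\eta$-Massart noise with respect to the $\gamma$-margin halfspace $f(\x)=\sign(\wstar\cdot\x)$, and let $\eps\in(0,1)$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, the output of Algorithm~1 satisfies $\err_D(\widehat\w)\le\eta+\eps$. The algorithm uses $n=O(\log(1/\delta)/(\gamma^2\eps^2))$ samples and $O(dn\log(1/(\gamma\delta)))$ time.
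\end{theorem}

We first bound the excess error of $\w$ by the expected progress toward \emph{any} vector of margin $1$.

\begin{lemma}[Structural Lemma]\label{lem:struct}
Let $\bv\in\R^d$ satisfy $f(\x)\,\bv\cdot\x\ge1$ almost surely. Then, for every $\w\in\R^d$,
\[
\E_{(\x,y)\sim D}\big[\g(\w,\x,y)\cdot(\bv-\w)\big]\ge\err_D(\w)-\eta .
\]
\end{lemma}

\begin{proof}
Since $(\bv-\w)\cdot\x=(\bv\cdot\x+\yh)-\yh\,(1+|\w\cdot\x|)$, we have the identity
\[
\g(\w,\x,y)\cdot(\bv-\w)=\frac{(y-\beta\yh)(\bv\cdot\x+\yh)}{2\,(1+|\w\cdot\x|)}+\frac{\beta-y\yh}{2}.
\]
The last term has mean $\err_D(\w)-\eta$. The first has nonnegative mean given $\x$, because $f(\x)(\E[y\mid\x]-\beta\yh)\ge0$ by~\eqref{eq:massart} and $f(\x)(\bv\cdot\x+\yh)\ge0$ by assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $\w$ \emph{good} if $\err_D(\w)\le\eta+\eps/2$.

\begin{claim}\label{clm:run}
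Each run adds a good vector to $H$ with probability at least $1/2$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:run}]
Let $\z_t,\w_t$ be the two vectors after $t$ steps of the run, and let $k_t$ be the number of refreshes in those steps. Put $\bu=3\wstar/\gamma$ and
\[
\Phi_t=\|\z_t-\bu\|_2^2+\|\z_t-\w_t\|_2^2+k_t .
\]
A refresh does not increase this sum: it keeps the first term, lowers the second by at least $1$, and raises the third by $1$. Let $\g_t=\g(\w_t,\x,y)$, where $(\x,y)$ is the example drawn in step $t+1$. Expanding the two squares at $\z_{t+1}=\z_t+\lambda\g_t$ and using $\|\g_t\|_2\le1$ gives
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le-2\lambda\,\g_t\cdot(\bv_t-\w_t)+2\lambda^2,
\qquad\text{where }\bv_t=\bu-2(\z_t-\w_t).
\end{equation}
The refresh rule ensures $\|\z_t-\w_t\|_2<1$, so $f(\x)\,\bv_t\cdot\x\ge3-2=1$ almost surely. Condition on the first $t$ examples, which fix $\bv_t$ and $\w_t$. If $\w_t$ is not good, then by Lemma~\ref{lem:struct} the right side of~\eqref{eq:step} has conditional mean at most $-\lambda\eps+2\lambda^2=-\eps^2/8$.

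Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ for which $\w_t$ is good, and let $\tau=T$ if there is none. The event $\{t<\tau\}$ depends only on the first $t$ examples. Multiplying~\eqref{eq:step} by its indicator, taking expectations and summing over $t<T$, we get $\E[\Phi_\tau]-\Phi_0\le-\eps^2\E[\tau]/8$. As $\Phi_\tau\ge k_\tau$,
\[
\E\big[k_\tau+\eps^2\tau/8\big]\le\Phi_0=9/\gamma^2\le R/2 .
\]
By Markov's inequality, $k_\tau+\eps^2\tau/8<R$ with probability at least $1/2$. In that event $\tau<T$, so $\w_\tau$ is good, and $k_\tau<R$, so $\w_\tau$ is added to $H$.
\end{proof}

The runs are independent, so $H$ contains a good vector except with probability $2^{-L}\le\delta/2$. The list has at most $LR$ entries and is independent of the last $M$ examples. By Fact~\ref{fct:hoeffding} and a union bound, every entry has empirical error within $\eps/4$ of its true error, except with probability $2LR\,e^{-M\eps^2/8}\le\delta/2$. Outside these two events, $\err_D(\widehat\w)\le\eta+\eps/2+2(\eps/4)=\eta+\eps$.

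Finally, $M=O(\log(1/(\gamma\delta))/\eps^2)$, so $n=LT+M=O(\log(1/\delta)/(\gamma^2\eps^2))$. The runs take time $O(dLT)$, and the test takes time $O(dLRM)=O(dn\log(1/(\gamma\delta)))$.
\end{proof}

\section{Conclusions and Open Problems}

Under Massart noise, a Perceptron-type learner reaches error $\eta+\eps$ after $O(1/\gamma^2)$ changes of hypothesis, the same order as without noise. This gives an elementary proof of the theorem of~\cite{DZ24} and a running time nearly linear in the size of the sample. Our argument does not settle whether efficient learners need the full product $1/(\gamma^2\eps^2)$. It also relies on the margin to absorb the lag between $\z$ and $\w$, and it would be interesting to find a substitute for general halfspaces.

\appendix

\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:related} records the origins of the ideas we use, and Appendix~\ref{app:compare} compares our proof with earlier ones. Section~\ref{sec:main} depends on neither.

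\section{Related and Prior Work}

\subsection{Additional Related Work}\label{app:related}

The vector $(y-\beta\yh)\x/2$ is a negative subgradient of the LeakyReLU loss, which~\cite{DGT19} applied to Massart noise. Reweighting by the inverse margin appears in~\cite{CKMY20,DKTZ24,DZ24}, and the additive form of the denominator is that of~\cite{CKST24}. Combining many noisy examples into one Perceptron update goes back to work on random classification noise~\cite{Byl94,BFKV98}. Changing a decision only after the accumulated data have moved far enough is a familiar device in online learning and bandits~\cite{KV05,APS11}. We are not aware of an earlier use of it for the present theorem.

Recently,~\cite{MCDD26} extended the approach of~\cite{DZ24} to drifting distributions. That analysis bounds the average error of the iterates using projected gradient descent, a two-region gradient inequality and martingale concentration. It then tests every iterate.

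\subsection{Comparison with \texorpdfstring{\cite{DZ24} and \cite{CKST24}}{[DZ24] and [CKST24]}}\label{app:compare}

The table lists the ingredients of the three proofs. Its last two rows take $\delta$ constant and omit logarithmic factors.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
 & \cite{DZ24} & \cite{CKST24} & This paper\\
\midrule
Cases in the structural lemma & size of $|\w\cdot\x|$ & agreement with $f$ & none\\
Projection & yes & no & no\\
Confidence $1-\delta$ & martingale tail bound & repetition & repetition\\
Selection & fast rates~\cite{MN06} & Hoeffding & Hoeffding\\
Candidates & $1/(\gamma^2\eps^2)$ & $1/(\gamma^2\eps^2)$ & $1/\gamma^2$\\
Stated running time & $d/(\gamma^2\eps^3)$ & $d/(\gamma^2\eps^4)$ & $d/(\gamma^2\eps^2)$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~2.1 of~\cite{DZ24} asserts error $\eta+\eps$ with probability $1-\delta$, using $O(N+T')$ samples and $O(dNT')$ time, where
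\[
T'=\Theta\Big(\frac{\log(1/\delta)}{\gamma^2\eps^2}\Big)
\qquad\text{and}\qquad
N=\Theta\Big(\frac{\log(1/(\gamma\delta))}{\eps(1-2\eta)}\Big).
\]
In this notation, Theorem~\ref{thm:main} uses $O(T')$ samples and $O(\eps(1-2\eta)\,dNT')$ time.

The last step of their proof selects among the iterates with a test set of size $\widetilde O(1/(\eps(1-2\eta)))$, citing~\cite{MN06}. That rate holds for classes containing the Bayes classifier, which a list of iterates need not contain, and it fails for general lists. For example, take noiseless labels and two classifiers that err on disjoint sets of mass $1/4$ and $1/4+2\eps$. On $N$ examples, the difference of their empirical errors has mean $2\eps$ and variance $\Theta(1/N)$. By the central limit theorem, the worse one wins with probability tending to $1/2$ when $N\to\infty$ and $N\eps^2\to0$. This does not show that the algorithm of~\cite{DZ24} fails, only that the step needs another argument. Our proof has no such step, since a list of $O(1/\gamma^2)$ candidates per run can be tested on $\widetilde O(1/\eps^2)$ examples within the time bound.

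The proof in~\cite{CKST24} is also short and elementary, but it does not give the running time of~\cite{DZ24}. For the sample bound alone, our simplification of it is modest: the identity in Lemma~\ref{lem:struct} replaces a case analysis. The main gain concerns the full theorem, whose time bound now needs no separate argument. It comes from the same potential, and the same application of Markov's inequality, as the sample bound.

\end{document}
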